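# NECESSARY AND SUFFICIENT CONDITIONS FOR ADJOINING A VARIABLE TO A QUASI-CONCAVE FUNCTION

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A function $f$ on a convex set is quasi-concave if every set $\{f\ge c\}$ is convex. In Arrow's study [1] of the Kuhn–Tucker–Lagrange conditions for such functions, one case with non-zero gradient needs separate treatment. The variables fall into two groups, with $f_{x^1}=0$, $f_{x^2}>0$ and $x^2=0$ at the point considered, and everything turns on the function $f(x^1,0)$. His Lemma 1 shows that the stationary point of this function is a maximum under two conditions: (R-1), continuity of $f_{x^2}$ at the point, and (R-2), a form of superlinear growth along rays.

Thus a desirable commodity which is not consumed restricts the utility of those which are. We ask for the whole of this restriction: *which functions can be $f(x^1,0)$?*

Write $x$ for $x^1$, and take $x^2$ to be one real variable $v$. (Several variables can be adjoined by substituting their sum for $v$.) Let $\psi$ be a real function on a convex set $X\subset R^n$, and $I$ an interval containing $0$. An *extension* of $\psi$ is a quasi-concave function $f$ on $X\times I$ with $f(x,0)=\psi(x)$. It has *ratio* $K\ge1$ if

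$$(v'-v)/K\le f(x,v')-f(x,v)\le v'-v\qquad\text{for } v<v'. \tag{1}$$

Apart from the choice of unit, this says that the marginal utility of $v$ varies by at most the factor $K$.

Put $x_t=(1-t)x+tz$ for $0\le t\le1$, and consider the condition

$$\psi(x_t)\ge\psi(x)+w(t)[\psi(z)-\psi(x)]\qquad\text{whenever }\psi(x)\le\psi(z). \tag{2}$$

For $w(t)=t$ this is concavity, and for $w=0$ it is quasi-concavity. We shall use three intermediate choices.

| Condition | $w(t)$ | $I$ | Meaning |
|---|---|---|---|
| (C+) | $t^K$ | $[0,\infty)$ | $v$ is a good not yet consumed |
| (C−) | $1-(1-t)^{1/K}$ | $(-\infty,0]$ | $-v$ is a nuisance not yet incurred |
| (C0) | $t/[t+K(1-t)]$ | $(-\infty,\infty)$ | $v$ can vary in both directions |

Section 2 contains examples. In Section 3 we show that each condition is necessary and sufficient for an extension of ratio $K$ over the corresponding interval. No regularity of $\psi$ is assumed, and nothing is lost in the constant, whatever the dimension. Every quasi-concave polynomial of degree $d$ turns out to satisfy (C+) with $K=\lfloor (d+1)^2/4\rfloor$.

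In Section 4, $X$ is a compact convex polyhedron with interior, $I=[0,\infty)$, and $f_v$ is required to be positive and continuous everywhere. We determine all the pairs $f(x,0)$, $f_v(x,0)$ that can occur for continuous $f$. If $\psi$ is differentiable, quasi-concave and constant on no segment, the criterion reduces to

$$\limsup_{|z-x|\to0,\ \psi(x)<\psi(z)}\ \frac{\psi_x(z)(z-x)}{\psi(z)-\psi(x)}\le1, \tag{E}$$

where the gradient $\psi_x$ is a row vector.

Section 5 takes up Arrow's closing question, whether constrained maxima are saddle points. Condition (C0) gives saddle points for a Lagrangian which prices deficits $K$ times as high as surpluses, and (C+) bounds the duality gap of the ordinary Lagrangian. Both results assume concave constraints with a strictly feasible point. In Section 6, for continuously differentiable $\psi$ without stationary points, we find how far a smooth change of utility index can lower $K$ on compact sets.

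The earlier results on $f(x^1,0)$ known to us go only from $f$ to $\psi$ (Arrow [1]; Arrow and Enthoven [2], who assume twice differentiability). The necessity arguments below adapt Arrow's use of convex combinations, and the converses are our main contribution. The case $K=1$ is the familiar fact that $\psi(x)+v$ is quasi-concave exactly when $\psi$ is concave (see Debreu and Koopmans [7] for general sums). Work on continuous or Lipschitz quasi-concave extension (De Bernardi and Veselý [6]) imposes no lower bound on a slope, and without one our problem is solved by $f=\psi$.

Relatives of the three conditions occur elsewhere. The weight in (C0) is that of Gul's disappointment aversion [10]. Related gradient inequalities appear as lower subdifferentiability (Plastria [15]), quasar-convexity (Hinder, Sidford and Sohoni [11]), and the relaxed convexity used by Martínez-Rubio [14].

## 2. Some Examples

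**Example A.** After a translation, part of Arrow's Example D is
$$f(x,v)=[x+(x^2+v)^{1/2}]^2,\qquad x\ge0,\ v\ge0.$$
Here $1\le f_v\le2$ and $\psi(x)=4x^2$. On segments starting at $0$, (2) holds with equality for $w(t)=t^2$. By Theorem 1, no extension has ratio below $2$, so Arrow's function is extremal.

**Example B.** On $[0,2]$ let $\psi'(x)=1/\log(2/|x-1|)$, with $\psi'(1)=0$. The quotient in (E) is $\psi'(z)$ divided by the mean of $\psi'$ on $[x,z]$. It tends to $1$ if $z$ stays away from $1$.

Now fix $0<\eta<1$. The points $u$ with $|u-1|<\eta|z-1|$ fill at most the fraction $2\eta/(1-\eta)$ of $[x,z]$. At the other points, $\psi'(u)\ge(1-o(1))\psi'(z)$ as $z\to1$. Hence (E) holds, and Theorem 4 gives a differentiable extension with $f_v$ positive and continuous.

To obtain a function on the whole quadrant, compose $f$ with a smooth non-decreasing function which is the identity below $\psi(5/4)$ and constant above $\psi(3/2)$. Continue by that constant for $x>2$. Each non-empty upper level set is then the epigraph of a non-negative convex function continued by zero, so quasi-concavity is kept.

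The point $(1,0)$ satisfies every hypothesis of Arrow's Lemma 1 except (R-2), yet $\psi$ is strictly increasing there. So (R-2) does not follow from the other hypotheses, a point left open in [1].

**Example C.** On $[-1,1]$ let $\psi'(x)=-x[2+\sin(4\log|x|)]$, with $\psi'(0)=0$. The only stationary point is the maximum. However, $\psi$ is strictly convex on some interval, where the quotient in (E) exceeds $1$. The quotient is unchanged when $x$ and $z$ are multiplied by $e^{-\pi/2}$, so (E) fails. The conclusion of Arrow's lemma is therefore neither necessary nor sufficient for an extension with positive continuous $f_v$.

**Example D.** For $m(x)>0$, the function $m(x)v$ is quasi-concave on $v\ge0$ exactly when $1/m$ is convex. Theorem 3 shows that no other marginal utilities are possible when $\psi=0$. Thus $f_v(x,0)$ cannot be chosen freely if $\psi$ is constant on segments.

## 3. Extensions with Bounded Marginal Utility

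**Theorem 1.** *Let $\psi$ be any real function on a convex set $X$, and let $K\ge1$. Then $\psi$ has an extension of ratio $K$ over $[0,\infty)$, $(-\infty,0]$ or $(-\infty,\infty)$ if and only if it satisfies* (C+), (C−) *or* (C0), *respectively.*

**Proof:** Since $0\le w\le1$, (2) implies quasi-concavity and is equivalent to

$$\psi(x)\ge a,\ \ \psi(z)\ge a+\Delta,\ \ \Delta\ge0\quad\Longrightarrow\quad\psi(x_t)\ge a+w(t)\Delta. \tag{3}$$

*Necessity.* Let $f$ be an extension, assume the hypotheses of (3), and let $0<t<1$.

If $I=[0,\infty)$, then $f\ge a+\Delta$ at $(x,K\Delta)$ and $(z,0)$, and hence at $(x_s,(1-s)K\Delta)$. By (1),
$$\psi(x_s)\ge a+[1-K(1-s)]\Delta .$$
Take $s=t^{1/N}$ with $N$ large, and apply this in turn to the pairs $(x,z),(x,x_s),(x,x_{s^2}),\dots$. We get $\psi(x_t)\ge a+[1-K(1-s)]^N\Delta$, and the coefficient tends to $t^K$.

If $I=(-\infty,0]$, then $f\ge a$ at $(x,0)$ and $(z,-\Delta)$, and hence at $(x_s,-s\Delta)$. By (1),
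$$\psi(x_s)\ge a+\Delta-(1-s/K)\Delta .$$
Take $1-s=(1-t)^{1/N}$ and repeat $N$ times, now keeping $z$ fixed. Since $(1-s/K)^N\to(1-t)^{1/K}$, (C−) follows.

If $I$ is the whole line, let $w=w(t)$ be the weight in (C0). Then $f\ge a+w\Delta$ at $(x,Kw\Delta)$ and $(z,-(1-w)\Delta)$. The combination of these points with weights $1-t$ and $t$ is $(x_t,0)$, which gives (C0).

*Sufficiency.* Define

$$\theta(v)=\min(v,v/K), \tag{4}$$

and let $S_c=\{(x,v)\in X\times I:\psi(x)+\theta(v)\ge c\}$. Let $B_c$ be the convex hull of $S_c$, and put
$$f(x,v)=\sup\{c:(x,v)\in B_c\}.$$
The sets $\{f\ge c\}=\bigcap_{c'<c}B_{c'}$ are convex. We shall show that, for $\tau>0$:

(a) if $(x,0)\in B_c$, then $\psi(x)\ge c$;

(b) if $(x,v)\in B_c$ and $v+K\tau\in I$, then $(x,v+K\tau)\in B_{c+\tau}$;

(c) if $(x,v)\in B_c$ and $v-\tau\in I$, then $(x,v-\tau)\in B_{c-\tau}$.

These statements imply that $f(x,0)=\psi(x)$, that $f$ is finite, and that (1) holds.

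All three hold for the sets $S_c$. Hence (b) holds if $I$ is unbounded above, and (c) holds if $I$ is unbounded below. If $0$ is an end point of $I$, (a) follows from the quasi-concavity of $\psi$. In each case one statement remains.

We use the following fact. The part of the convex hull of finitely many points which lies in a closed half-space, or in a hyperplane, is itself the convex hull of two kinds of points. These are the given points which lie there, and the points at which segments joining given points cross the hyperplane. The first kind has been dealt with. It therefore suffices to examine a crossing point $(x',v')$ on the segment joining $(x_1,v_1)$ and $(x_2,v_2)$ in $S_c$. Let $s$ be the weight of the second point.

For (c) with $I=[0,\infty)$, we have $0\le v_1<v'=\tau<v_2$ and $\psi(x_i)\ge c-v_i/K$. From (3) and $(1-s)^K\ge1-Ks$,
$$\psi(x')\ge c-v_1/K-s(v_2-v_1)=c-v_1/K+v_1-\tau\ge c-\tau .$$
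Thus $(x',0)\in S_{c-\tau}$, as required.

For (b) with $I=(-\infty,0]$, we have $v_2<v'=-K\tau<v_1\le0$ and $\psi(x_i)\ge c-v_i$. From (3) and $1-(1-s)^{1/K}\ge s/K$,
$$\psi(x')\ge c-v_1+s(v_1-v_2)/K=c-v_1+v_1/K+\tau\ge c+\tau .$$
Thus $(x',0)\in S_{c+\tau}$.

For (a) with $I$ the whole line, we have $v_2<v'=0<v_1$. Then $s=v_1/(v_1-v_2)$ and $w(s)=v_1/(v_1-Kv_2)$, so
$$\psi(x')\ge c-v_1/K+w(s)(v_1/K-v_2)=c .$$
Quasi-concavity of $\psi$ now gives (a). Q.E.D.

For differentiable quasi-concave $\psi$, (C+) is equivalent to

$$\psi_x(z)(z-x)\le K[\psi(z)-\psi(x)]\qquad\text{whenever }\psi(x)<\psi(z). \tag{5}$$

Differentiation of (2) at $t=1$ gives (5). Conversely, put $\phi(t)=\psi(x_t)-\psi(x)$, with $\phi(1)>0$. By (5), $\phi(t)/t^K$ is non-increasing on the maximal interval ending at $1$ on which $\phi>0$. So $\phi(t)\ge t^K\phi(1)$ there, and the interval must be $(0,1]$.

Under (C−) or (C0), differentiation at $t=0$ gives

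$$\psi(z)-\psi(x)\le K\psi_x(x)(z-x)\qquad\text{whenever }\psi(x)\le\psi(z), \tag{6}$$

so every stationary point is a maximum. Under (C+) with $K>1$ we have $w'(0)=0$, and this inference is lost. That is the source of the exceptional case in [1].

We record one more consequence. If (C+) holds, then for each $c$ the function $G(x)=\min\{v\ge0:f(x,v)\ge c\}$ is convex, and by (1)

$$[c-\psi(x)]^+\le G(x)\le K[c-\psi(x)]^+ . \tag{7}$$

**Theorem 2.** *A polynomial of degree at most $d$, $d\ge1$, which is quasi-concave on a convex set $X$ has an extension over $[0,\infty)$ of ratio $K_d=\lfloor(d+1)^2/4\rfloor$. No smaller number serves for all such polynomials.*

**Proof:** Lukács [13] proved that a polynomial $q$ of degree at most $d-1$, non-negative on $[0,1]$, satisfies $q(1)\le K_d\int_0^1q$, with equality for some $q\not\equiv0$.

To verify (5), we may suppose its left side positive. Then $\phi(t)=\psi(x_t)$ is quasi-concave with $\phi'(1)>0$, and so is non-decreasing on $[0,1]$. Apply the inequality to $q=\phi'$. For the last assertion, take $X=[0,1]$ and $\psi'=q$ with $q$ extremal. Q.E.D.

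## 4. Extensions with Continuous Marginal Utility

In this section $X$ is a compact convex polyhedron with interior, and $I=[0,\infty)$. Let $\psi$ and $m>0$ be continuous on $X$, and put

$$r(x)=1/m(x),\qquad D(x,c)=r(x)[c-\psi(x)]^+ . \tag{8}$$

If $m$ is the marginal utility of $v$, then $D$ is, to first order, the amount of $v$ needed to reach the level $c$. We require it to be asymptotically convex:

**(AC)** for each $\epsilon>0$ there is a $\delta>0$ such that, whenever $D(x,c)\le\delta$ and $D(z,c)\le\delta$,
$$D(x_t,c)\le(1+\epsilon)[(1-t)D(x,c)+tD(z,c)],\qquad0\le t\le1 .$$

**Theorem 3.** *There is a continuous extension $f$ of $\psi$, with $f_v$ positive and continuous and $f_v(x,0)=m(x)$, if and only if* (AC) *holds. The extension can be chosen infinitely differentiable for $v>0$, and differentiable at $(x,0)$ whenever $\psi$ is differentiable at $x$.*

We first prove two lemmas. The first takes the convex envelope of a slightly enlarged function, a device used for convex extension by Azagra and Mudarra [5]. The second uses Richberg's method of regularized maxima (see Demailly [8], Chapter I, Section 5.E). The letter $C$ denotes constants depending only on $X$, $\psi$ and $m$.

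**Lemma 1.** *If* (AC) *holds, there is a continuous $G\ge0$ on $X\times R$, convex in $x$ and uniformly Lipschitz in $c$, such that:*

*(i) $G(x,c)=0$ exactly when $c\le\psi(x)$;*

*(ii) where $G>0$ and $G_c$ exists, $G_c$ is bounded below by a positive constant;*

*(iii) at such points, $G_c(x,c)-r(x)\to0$ uniformly as $G\to0$.*

**Proof:** Condition (AC) implies that $\psi$ is quasi-concave. By induction, it also holds for convex combinations of $n+1$ points, with a smaller $\delta$.

*Step 1.* Let $\omega(s)$ be the supremum of $1$ and the quotients
$$\frac{D(z+t(x-z),c)}{tD(x,c)},\qquad\psi(z)\ge c,\quad0<D(x,c)\le s,\quad0<t\le1 .$$
Then $\omega$ is non-decreasing, and $\omega(0+)=1$ by (AC).

It is also bounded. Take $\delta$ for $\epsilon=1$, so that the quotient is at most $2$ if $D(x,c)\le\delta$. Suppose $D(x,c)>\delta$. By uniform continuity there is a fixed $t_0>0$ with $D(z+t_0(x-z),c)\le\delta$. For $t\le t_0$, (AC) bounds the numerator by $2\delta t/t_0$. For $t\ge t_0$, the denominator is at least $t_0\delta$, and the numerator is bounded because $c\le\max\psi$.

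Choose $\chi$ on $[0,\infty)$ with $\chi(0)=0$ and $\chi'(0)=1$, such that $\chi'$ is continuous, bounded and non-decreasing, and $\chi'(s/2)\ge2\omega(s)-1$. Then $\chi(s)\ge s\omega(s)$. With $W=\chi(D)$, we have

$$\psi(z)\ge c\quad\Longrightarrow\quad D(z+t(x-z),c)\le tW(x,c). \tag{9}$$

Let $G(\cdot,c)$ be the convex envelope of $W(\cdot,c)$:

$$G(x,c)=\min\Big\{\sum\lambda_iW(x_i,c):\ \lambda_i\ge0,\ \sum\lambda_i=1,\ \sum\lambda_ix_i=x,\ x_i\in X\Big\}. \tag{10}$$

Here $n+1$ points suffice ([16], Corollary 17.1.5). By compactness, the minimum is attained and is lower semicontinuous in $x$. A finite convex function on a polyhedron is also upper semicontinuous ([16], Theorem 10.2). Like $W$, the function $G$ is non-decreasing and uniformly Lipschitz in $c$, so it is jointly continuous. Property (i) follows from quasi-concavity.

*Step 2.* Let $v=G(x,c)>0$, and take a minimizing combination of at most $n+1$ points. Write $W_i=W(x_i,c)$, $r_i=r(x_i)$ and $\bar r=\sum\lambda_ir_i$. We claim that for each $\epsilon\in(0,1)$ there is an $\eta>0$, independent of $x$, $c$ and the combination, such that

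$$G(x,c-\tau)\le v-(1-\epsilon)\bar r\tau\qquad\text{for }0\le\tau\le\eta v. \tag{11}$$

Number the points so that $\lambda_0W_0\ge v/(n+1)$. Then $\tau\le(n+1)\eta\lambda_0W_0$, so for small $\eta$,

$$W(x_0,c-\tau)\ge(1-\epsilon/2)W_0 . \tag{12}$$

Put $\Delta_i=[c-\psi(x_i)]^+$ and $\sigma_i=(\tau-\Delta_i)^+$. By (12), $\sigma_0=0$. Since $\chi'\ge1$,

$$\sum\lambda_iW(x_i,c-\tau)\le v-\sum\lambda_ir_i(\tau-\sigma_i). \tag{13}$$

For each $i$ with $\sigma_i>0$, set
$$t_i=(1-\epsilon/2)r_i\sigma_i/W_0,\qquad x_i'=x_i+t_i(x_0-x_i).$$
Then $t_i\le C\eta\lambda_0$, so $r(x_i')\ge(1-\epsilon/2)r_i$ for small $\eta$. Apply (9) with $z=x_i$ at the level $c-\Delta_i$:
$$r(x_i')[c-\Delta_i-\psi(x_i')]\le t_iW_0\le r(x_i')\sigma_i .$$
Hence $\psi(x_i')\ge c-\tau$, and $W(x_i',c-\tau)=0$.

Replace each such $x_i$ by $x_i'$ with weight $\lambda_i/(1-t_i)$, and subtract $\lambda_it_i/(1-t_i)$ from the weight of $x_0$. For small $\eta$ the total subtracted is at most $\lambda_0$, so we again have a convex combination equal to $x$. By (12), the left side of (13) falls by at least $(1-\epsilon)\sum\lambda_ir_i\sigma_i$. This proves (11).

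*Step 3.* Where $G_c$ exists,

$$\bar r\le G_c(x,c)\le\sum\lambda_ir_i\chi'(D(x_i,c)). \tag{14}$$

The first inequality comes from (11). The second comes from using the same combination at higher levels. Thus (ii) holds, and integration gives $D(x,c)\le Cv$.

Since $\sum\lambda_iD(x_i,c)\le v$, and $\chi'$ is bounded and continuous, the right side of (14) is $\bar r+o(1)$ as $v\to0$. Here and below, error terms are uniform. It remains to show that $\bar r=r(x)+o(1)$.

Take any sequence with $v\to0$ along which $x$, $c$, $\lambda_i$ and $x_i$ converge. In the limit, $c=\psi(x)$, and $\psi(x_i)\ge c$ whenever $\lambda_i>0$. Apply (AC) to the limiting combination at the level $c+s$, divide by $s$, and let $s\to0+$. The result is $r(x)\le\sum\lambda_ir(x_i)$.

By compactness, therefore, $\bar r\ge r(x)-o(1)$. Integrating (14) and using $G\le\chi(D)$, we get $G=(1+o(1))D$. Now (11) with $\tau=\eta v$ gives
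$$(1-\epsilon)\bar r\eta v\le G(x,c)-G(x,c-\eta v)\le r(x)\eta v+o(v).$$
Since $\epsilon$ is arbitrary, $\bar r\le r(x)+o(1)$. Q.E.D.

**Lemma 2.** *The function of Lemma 1 can be chosen infinitely differentiable where it is positive.*

**Proof:** We work first on $c\le\max\psi+2$. For $k\ge0$ put $s_k=2^{-k}$, $\epsilon_k=s_k^2/100$, and
$$G_k(x,c)=\int G((1-h_k)x+h_k\xi,\ c+h_ku)\,\varphi(\xi,u)\,d\xi\,du .$$
Here $\varphi$ is a smooth probability density with compact support in $\operatorname{int}X\times(-1,1)$. The positive numbers $h_k\to0$ are so small that the values of $G$ being averaged differ from $G(x,c)$ by at most $\epsilon_k$. Each $G_k$ is smooth, and convex in $x$.

Let $\zeta_k$ be independent random variables with a smooth density supported in $[-1,1]$, and define
$$T_k=(1+2s_k)G_k-s_k^2+\epsilon_k\zeta_k,\qquad H=\mathbf E\,\sup_kT_k .$$
Then $H$ is convex in $x$. At a point where $G=s$,

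$$|T_k-[s+s^2-(s-s_k)^2]|\le s_k^2/25 . \tag{15}$$

If $s=0$, then $H=0$. If $0<s\le1$, some $s_j$ lies in $[2s/3,4s/3]$, and $T_j\ge s+0.8s^2$. On the other hand, $T_k\le s+0.76s^2$ unless $s/2<s_k<2s$, so only these indices can give the supremum. If $s\ge1$, only $k=0$ can. It follows also that $H\ge G$, and that $H\to0$ as $G\to0$.

Near a point where $G>0$, therefore, $H$ is a mollified maximum of finitely many smooth functions. It is smooth, and $H_c$ is a convex combination of the numbers $(1+2s_k)\partial G_k/\partial c$ for the indices just named. For these indices, $\partial G_k/\partial c$ is an average of $G_c$ over points where $s/2\le G\le2s$. Moreover $s_k$ and $h_k$ tend to zero with $s$. Hence $H$ inherits the Lipschitz bound and (i)–(iii).

To cover all $c$, use $H(x,\kappa(c))+c-\kappa(c)$, where $\kappa$ is smooth, $0\le\kappa'\le1$, $\kappa<\max\psi+2$, and $\kappa(c)=c$ for $c\le\max\psi+1$. Q.E.D.

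**Proof of Theorem 3.** Suppose $f$ exists, and let $\beta>1$. There is a $v_0>0$ with $m(x)/\beta\le f_v(x,v)\le\beta m(x)$ for $v\le v_0$. If $D(x,c)$ and $D(z,c)$ are at most $v_0/\beta$, then $f\ge c$ at $(x,\beta D(x,c))$ and at $(z,\beta D(z,c))$. By quasi-concavity,
$$c\le\psi(x_t)+\beta^2m(x_t)[(1-t)D(x,c)+tD(z,c)],$$
which gives (AC).

Conversely, take $G$ from Lemma 2. Let $f(x,v)$ be the unique $c\ge\psi(x)$ with $G(x,c)=v$. Then $\{f\ge c\}=\{v\ge G(x,c)\}$ is convex, and $f(x,0)=\psi(x)$. For $v>0$ the implicit function theorem shows that $f$ is smooth, with $f_v=1/G_c>0$. By (iii), $f_v(x,v)\to m(x)$ uniformly as $v\to0$. In particular, $f(x,v)=\psi(x)+m(x)v+o(v)$ uniformly in $x$, and the remaining assertions follow. Q.E.D.

**Theorem 4.** *Let $\psi$ be differentiable and quasi-concave on the polyhedron $X$, and constant on no segment. Then $\psi$ has a differentiable extension with $f_v$ positive and continuous if and only if* (E) *holds. In that case $f_v(x,0)$ can be any positive continuous function.*

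**Proof:** We show that (E) is equivalent to (AC), whatever $m$ is. Given (AC), take $x$ close to $z$ and $c=\psi(z)>\psi(x)$, divide by $1-t$, and let $t\to1$. The quotient in (E) is then at most $(1+\epsilon)r(x)/r(z)$, which proves (E).

Now assume (E), and fix $K>1$. Choose $\ell>0$ so that on every segment of length at most $\ell$, (5) holds and $r$ varies by at most the factor $K$. Applying (7) on such a segment, we get

$$D(x_t,c)\le K^2[(1-t)D(x,c)+tD(z,c)]. \tag{16}$$

By compactness, the oscillation of $\psi$ on segments of length at least $\ell$ is bounded below by some $\gamma>0$. Choose $\delta<\gamma/\max m$.

Consider any segment with $D(x,c),D(z,c)\le\delta$ and $D(x_t,c)>0$. By quasi-concavity, $\psi\ge c-\delta\max m$ on the whole segment, and $\psi<c$ on one of the two parts into which $x_t$ divides it, say on $[x,x_t]$. Let $z'$ be the first point from $x$ at which $\psi=c$, or $z'=z$ if there is none. The oscillation of $\psi$ on $[x,z']$ is less than $\gamma$, so (16) applies to $[x,z']$. If $z'\ne z$, then $D(z',c)=0$, and the weight of $x$ in $x_t$ relative to $[x,z']$ is at most $1-t$. In either case (16) holds for $[x,z]$, and (AC) follows. Q.E.D.

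## 5. Constrained Maxima and Saddle Points

Let $X$ again be any convex set. Let $g$ be a concave vector function on $X$, with every component of $g(x^0)$ positive for some $x^0$. We use the multiplier theorem of convex programming (see [16], Section 28): if $G$ is convex and $G(x)\ge\alpha$ whenever $g(x)\ge0$, then for some $\bar y\ge0$,

$$G(x)-\bar yg(x)\ge\alpha\qquad\text{on }X. \tag{17}$$

With $\theta$ as in (4), define
$$L_K(x,y)=\psi(x)+\theta(yg(x)).$$
For $K=1$ this is the ordinary Lagrangian $L$. As $K\to\infty$ it becomes a penalty function of the kind studied by Zangwill [17].

**Theorem 5.** *If $\psi$ satisfies* (C0), *$g$ is as above, and $\bar x$ maximizes $\psi$ subject to $g(x)\ge0$, then for some $\bar y\ge0$,*

$$L_K(x,\bar y)\le L_K(\bar x,\bar y)\le L_K(\bar x,y)\qquad\text{for all }x\in X,\ y\ge0. \tag{18}$$

*Conversely, let $\psi$ be continuous and quasi-concave, and let $X$ have interior. If the conclusion holds for every single affine constraint with a strictly feasible point, then $\psi$ satisfies* (C0).

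**Proof:** Let $f$ be an extension of ratio $K$ over the whole line, and define $G(x)$ by $f(x,G(x))=\psi(\bar x)$. Then $G$ is convex, non-negative on the feasible set, and zero at $\bar x$. By (17), $G\ge\bar yg$ for some $\bar y\ge0$, and so $\bar yg(\bar x)=0$. By (1),
$$L_K(x,\bar y)\le f(x,\bar yg(x))\le f(x,G(x))=L_K(\bar x,\bar y).$$
The second inequality in (18) holds because $yg(\bar x)\ge0$.

For the converse, by continuity it suffices to verify (C0) for interior points $x,z$. Put $\bar x=x_t$. We may assume $\psi(x)\le\psi(\bar x)<\psi(z)$. By separation there is a $p\ne0$ with $p\xi\ge p\bar x$ whenever $\psi(\xi)>\psi(\bar x)$. The inequality is strict, since otherwise $\xi$ could be moved slightly toward a point $\xi'\in X$ with $p\xi'<p\bar x$.

Thus $\bar x$ maximizes $\psi$ subject to $g(\xi)=p(\bar x-\xi)\ge0$. From (18),
$$\bar yg(x)\le K[\psi(\bar x)-\psi(x)],\qquad\bar yg(z)\le\psi(\bar x)-\psi(z).$$
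Add these with weights $1-t$ and $t$. The left sides cancel, and what remains is (C0). Q.E.D.

Under the weaker condition (C+), saddle points may fail to exist, but the duality gap is limited. (For additive estimates in terms of lack of convexity, see Aubin and Ekeland [3].)

**Theorem 6.** *Let $\psi$ satisfy* (C+) *and have finite supremum $M$ on $X$. Let $g$ be as above, and let $P$ be the supremum of $\psi$ subject to $g(x)\ge0$. Then for some $\bar y\ge0$,*

$$P\le\sup_{x\in X}L(x,\bar y)\le M-(M-P)/K. \tag{19}$$

*For quasi-concave polynomials of degree at most $d$, this holds with $K=K_d$, and no smaller constant serves in general.*

**Proof:** The first inequality holds for every $\bar y\ge0$. Take $G$ from (7) with $c=M$. On the feasible set $G\ge M-P$, so (17) gives a $y\ge0$ with $K(M-\psi)-yg\ge M-P$ on $X$. Put $\bar y=y/K$.

Theorem 2 gives the constant $K_d$. For sharpness, take its extremal polynomial on $[0,1]$, normalized by $\psi(0)=0$ and $\psi(1)=1$, so that $\psi'(1)=K_d$. Let $g(x)=1-s-x$ with $s>0$ small. Then $M-P=K_ds+o(s)$, while for every $y$,
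$$\sup_xL(x,y)\ge sL(0,y)+(1-s)L(1,y)=M-s .$$
Let $s\to0$. Q.E.D.

The Lagrangian bound thus accounts for at least the fraction $1/K$ of the loss caused by the constraints. For a quasi-concave quadratic this fraction is one half, and for a cubic one quarter, whatever the numbers of variables and constraints.

## 6. A Remark on the Choice of Utility Index

Our conditions change when $\psi$ is replaced by $F(\psi)$ with $F$ strictly increasing. To reach $K=1$ is to make $F(\psi)$ concave, which is not always possible (Fenchel [9], Kannai [12]). The exponential indices used for that purpose by Avriel [4] settle the corresponding question for $K>1$.

Let $\psi$ be continuously differentiable and quasi-concave on an open convex set $\Omega$, with $\psi_x\ne0$ everywhere. Let $\rho$ be the supremum of $|\psi_x(z)|/|\psi_x(x)|$ over the segments $[x,z]$ on which $\psi$ is constant. Single points count as segments here, so $\rho\ge1$.

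**Theorem 7.** *If $K>\rho$, then on each compact convex $X\subset\Omega$ the function $-e^{-k\psi}$ satisfies* (C0), *and hence* (C+) *and* (C−), *for all large $k$. If $1\le K<\rho$, there is a compact convex $X\subset\Omega$ on which none of the three conditions holds for $F(\psi)$, for any continuously differentiable $F$ with $F'>0$.*

**Proof:** Let $K>\rho$. Suppose that (C0) fails at $x,z,t$, depending on $k$, for a sequence $k\to\infty$. Put $a=\psi(x_t)-\psi(x)\ge0$ and $b=\psi(z)-\psi(x_t)$. Then $0<t<1$, $b>0$, and

$$K(1-t)(e^{ka}-1)<t(1-e^{-kb}). \tag{20}$$

Let $\nu$ be the unit gradient at $x_t$, and put $A=\nu\cdot(x_t-x)$ and $B=\nu\cdot(z-x_t)$. Quasi-concavity gives $\nu\cdot(\xi-x_t)\ge0$ whenever $\psi(\xi)\ge\psi(x_t)$. Apply this to $z$ displaced in the direction $-\nu$, and to $x$ displaced along its own gradient. Uniformly on $X$, as $b\to0$ and $a\to0$ respectively,

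$$B\ge(1-o(1))\,b/|\psi_x(z)|,\qquad A\le(1+o(1))\,a/|\psi_x(x)| . \tag{21}$$

If $b$ is bounded away from zero, a fixed displacement of $z$ bounds $B$ away from zero. Also $A$ and $b$ are bounded. Hence $B\ge b/C$ and $A\le Ca$ in all cases, with $C$ independent of $k$. Since $A/B=t/(1-t)$, we have $a>0$, and (20) becomes

$$K\cdot\frac{e^{ka}-1}{ka}\cdot\frac{kb}{1-e^{-kb}}<\frac{A/a}{B/b}\le C^2 . \tag{22}$$

Both fractions on the left are at least $1$, and they tend to infinity with $ka$ and $kb$. Therefore $a,b\to0$. Since $B/b<A/a\le C$, also $A,B\to0$.

Pass to a subsequence on which $x,z,x_t$ converge to $x^*,z^*,\xi^*$. The function $\psi$ has the same value at these three points, and $[x^*,z^*]$ lies in the tangent hyperplane at $\xi^*$. By the estimate $B\ge b/C$, no point of that segment has a higher value. So $\psi$ is constant on it. Now (21) and (22) give $K\le|\psi_x(z^*)|/|\psi_x(x^*)|\le\rho$, a contradiction. Thus (C0) holds for large $k$, and the other two conditions follow from Theorem 1 by restricting the extension.

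Next let $K<\rho$. Choose a segment of constancy $[x,z]$ with $|\psi_x(z)|>K|\psi_x(x)|$, and let $X$ be a compact convex neighborhood of it. The tangent hyperplane at $x$ supports the upper level set at $z$ as well, so the two gradients have the same direction $\nu$. Put $U=F(\psi)$. Under (C+), apply (5) to $U$ and the pair $x-s\nu,\ z$. Under (C−) or (C0), apply (6) to $U$ and the pair $x,\ z+s\nu$. Dividing by $s$ and letting $s\to0+$ gives $|U_x(z)|\le K|U_x(x)|$ in each case, contrary to the choice of the segment. Q.E.D.

For example, let $\psi=(x_2-x_1^4)/(1+x_1)$ on $x_1>-1$. Its level curves are strictly convex, so $\rho=1$. Yet no strictly increasing $F$ makes $F(\psi)$ concave near the origin. Such an $F$ would itself be concave, since $\psi(0,x_2)=x_2$, and so would have a second-order expansion at some small $c$, with $F'(c)>0$. In the coordinates $x_1$ and $u=x_2-c(1+x_1)$, the quadratic part of $F(\psi)$ at $(0,c)$ would be $\tfrac12F''(c)u^2-F'(c)ux_1$, which is indefinite. By Theorems 5 and 7, on each compact convex set and for each $K>1$, a single index nevertheless turns every constrained maximum of the kind considered in Section 5 into a saddle point of $L_K$.
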